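# PAC Learning of LTL and Omega-Regular Objectives with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Known probably approximately correct (PAC) guarantees for reinforcement learning with linear temporal logic (LTL) and ω-regular objectives grow with the number of states. We remove this dependence for linear Markov decision processes, whose state space may be continuous. Our algorithm learns from sampled trajectories. Its sample complexity and running time are polynomial in the feature dimension, the size of the automaton, the accuracy parameters, an inverse margin, and the recurrence time of the policy it competes with. These objectives can require correct behavior at almost every state, including states never seen in training. We obtain it by identifying winning subspaces of the feature space exactly. We also show that neither the margin nor the recurrence time can be dropped, and that no such guarantee holds when the features must be chosen from even two candidates.

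## 1 Introduction

Reinforcement learning (RL) builds a controller from interaction with an unknown system. For tasks such as "never crash" or "recharge infinitely often", a formula of LTL, or more generally an ω-regular language, states the goal more directly than a reward. The learner then maximizes the probability that the infinite run satisfies the specification.

A PAC learner must return an ε-optimal policy with probability $1-\delta$ after polynomially many samples. For LTL this requires some information about the dynamics (Alur et al. 2022; Yang, Littman, and Carbin 2022). Given such information, PAC algorithms are known for finite Markov decision processes (MDPs), at a cost that is at least linear in the number of states. For rewards, the dependence on the number of states disappears in *linear MDPs*, where transition probabilities are linear in $d$ known features (Yang and Wang 2019; Jin et al. 2020). We ask whether it also disappears for ω-regular objectives. The difficulty is that regression gives small errors, and an infinite run accumulates them.

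**Example 1 (Small errors are fatal).** The objective is never to crash. Every state other than the absorbing crash state is a tuple $(u,v,w,b)\in[0,1]^3\times\{0,1\}$. The actions $b$ and $1-b$ have features
$$(u,\;1-u,\;0)\qquad\text{and}\qquad((1-w)v,\;(1-w)(1-v),\;w).$$
The third coordinate is the probability of crashing. Otherwise the next state is drawn uniformly. Always playing $b$ succeeds with probability 1.

Suppose a learner estimates the risk vector $(0,0,1)$ by $\hat\theta$ and plays the action of least estimated risk. If $\hat\theta_1\ne\hat\theta_2$, it plays $1-b$ on a set of positive measure. It then succeeds with probability 0, however accurate $\hat\theta$ is.

In this example, two generic safe feature vectors span a plane that contains every safe feature vector. The general fact is that if an event has probability zero after each of several state-action pairs, then it has probability zero after every pair in their span. We therefore use estimates only to decide which sampled pairs to trust, and use spans to generalize from them.

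Two parameters control the cost. The *margin* says how rarely one meets a risk that is positive but tiny. The *recurrence time* of a policy is the time its run needs to settle in a subspace and span it twice. In Example 1, the smallest positive transition probability and the time to visit all states give no bound, but the recurrence time of the safe policy is 5.

**Contributions.** We give a polynomial-time PAC algorithm for all ω-regular objectives in linear MDPs with finitely many actions (Theorems 1 and 2). Its sample complexity does not depend on the number of states or actions. It needs no generative model, no knowledge of the supports of transitions, and no mixing assumption over all policies. To our knowledge it is the first such guarantee under function approximation. Theorem 3 shows that the margin, the recurrence time and knowledge of the features are each needed.

**Related work.** For finite MDPs, Fu and Topcu (2014) assume a known transition graph. Brázdil et al. (2014) and Ashok, Křetínský, and Weininger (2019) use the smallest positive transition probability, and Voloshin et al. (2022) also use a generative model. Svoboda, Bansal, and Chatterjee (2024) treat reachability through the expected conditional distance, which Asadi, Chatterjee, and Kebis (2026) extend to games. Le et al. (2024) prove learnability in the limit. The closest work is that of Perez, Somenzi, and Trivedi (2024). Their ε-recurrence time is the time to visit each state of a bottom strongly connected component twice, maximized over positional policies. Definition 3 is its counterpart for spans, and we need it for one policy only.

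For continuous states, Lavaei et al. (2020) obtain guarantees for finite-horizon properties by discretization. Shao (2026, §6.6) lists the extension of LTL guarantees to continuous MDPs as a future challenge.

Linear MDPs have been studied with average reward (Wei et al. 2021) and shortest-path costs (Vial et al. 2022). Those results bound regret in reward or cost, which allows the rare mistakes that Example 1 forbids. Our exploration step is a policy cover in the manner of Agarwal, Henaff, et al. (2020). Our pruning loop is a subspace version of the classical computation of almost-surely winning states (see Baier and Katoen 2008). Exact generalization through spans is familiar from noise-free KWIK learning (Li, Littman, and Walsh 2008).

## 2 Preliminaries

A *linear MDP* has a standard Borel state space $S$, a finite action set $A$, an initial state $s_0$, and a labeling $L:S\to2^{AP}$. Its transition kernel is
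$$P(\cdot\mid s,a)=\langle\phi_0(s,a),\mu_0(\cdot)\rangle ,$$
where $\phi_0(s,a)\in\mathbb R^d$ and $\mu_0$ is an unknown vector of finite signed measures. We use the usual normalization: $\|\phi_0\|\le1$, and $\|\int f\,d\mu_0\|\le\sqrt d$ whenever $|f|\le1$. All maps and sets are measurable.

The learner may act or reset to $s_0$. At each visited state it sees the label and the features of all actions. Running time counts exact arithmetic operations.

Every ω-regular language, and hence every LTL formula, has a deterministic Rabin automaton (Baier and Katoen 2008). It has states $Q$, transition function $\Delta$, and acceptance conditions $(E_1,F_1),\dots,(E_k,F_k)$. A run is *accepted through $i$* if it visits $E_i$ finitely often and $F_i$ infinitely often. It is accepted if this holds for some $i$.

We work in the product MDP. Its states are $x=(s,q)$, where $q$ is the automaton state after reading $L(s)$, and its initial state is $x_0$. The product is linear of dimension $D=d|Q|$, with
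$$\phi((s,q),a)=e_q\otimes\phi_0(s,a).$$
Block $q$ of its measure $\mu$ is the image of $\mu_0$ under $s'\mapsto(s',\Delta(q,L(s')))$. Thus $\|\int f\,d\mu\|\le\sqrt D$ for $|f|\le1$. No feature vector is zero.

A *pair* is $z=(x,a)$, and a run is a sequence of pairs $z_t=(x_t,a_t)$. We write $Pf(z)=\int f\,dP(\cdot\mid z)$. For a subspace $W$, we say that $z$ is *in* $W$ if $\phi(z)\in W$. Let $U_i\subseteq\mathbb R^D$ be the sum of the blocks $q\notin E_i$.

Policies may be randomized and depend on the history. A policy is *stationary* if it depends only on the current product state. Let $V(\pi)$ be the probability of acceptance under $\pi$, and let $V^*=\sup_\pi V(\pi)$. A policy is ε-optimal if $V(\pi)\ge V^*-\varepsilon$.

We use one result on learning with rewards.

**Fact 1 (Jin et al. 2020, Theorem 3.1).** Consider a linear MDP of dimension $D$ and horizon $T$, with rewards $\langle\phi,\theta\rangle\in[0,1]$ and $\|\theta\|\le\sqrt D$. With probability $1-\delta$, the polynomial-time algorithm LSVI-UCB has regret $O(\sqrt{D^3T^4n}\,\log(2DTn/\delta))$ over $n$ episodes. Hence the uniform mixture of its policies is ε-optimal after $\mathrm{poly}(D,T,1/\varepsilon,\log(1/\delta))$ episodes.

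## 3 Main Results

The *tail span* of a run is
$$W_\infty=\bigcap_{t\ge0}\operatorname{span}\{\phi(z_u):u\ge t\}.$$
The subspaces in this intersection decrease, so they are eventually equal to $W_\infty$. An automaton state therefore recurs exactly when $W_\infty$ has a nonzero component in its block. In particular, a run is accepted through $i$ exactly when $W_\infty\subseteq U_i$ and $W_\infty$ has a nonzero component in some block of $F_i$.

We first describe subspaces in which acceptance can be guaranteed.

**Definition 1.** Fix $i$ and a subspace $W\subseteq U_i$. Let $G_i(W)$ be the set of pairs in $W$ whose automaton state belongs to $F_i$. Let $\mathrm{Dead}_i(W)$ be the set of states from which no policy has positive probability of playing a pair of $G_i(W)$ with all earlier pairs in $W$. The *leak* of a pair $z$ is
$$\ell_{i,W}(z)=P(\mathrm{Dead}_i(W)\mid z)=\langle\phi(z),\mu(\mathrm{Dead}_i(W))\rangle .$$
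We call $W$ *$i$-winning* if every pair in $W$ has leak zero.

Let $\pi_W$ be the stationary policy that chooses uniformly among the actions in $W$, or among all actions if none is in $W$. To analyze it we use a standard argument of Doeblin type.

**Lemma 1.** *Fix a stationary policy and a set $G$ of pairs. Let $\mathrm{Never}(G)$ be the set of states from which the policy plays a pair of $G$ with probability zero. From any start, almost surely, the run plays $G$ infinitely often or enters $\mathrm{Never}(G)$.*

*Proof.* Let $r_n(x)$ be the probability of playing $G$ within $n$ steps from $x$. The sets
$$B_n=\{x\notin\mathrm{Never}(G):r_n(x)<1/n\}$$
decrease to the empty set. The finite measure $\sum_j|\mu_j|$ is an upper bound on every $P(\cdot\mid z)$. So some $n$ satisfies $P(B_n\mid z)\le1/2$ for all $z$.

After any history, the probability of visiting $\mathrm{Never}(G)$ or playing $G$ in the next $n+1$ steps is then at least $1/(2n)$. Hence this happens infinitely often almost surely. ∎

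**Lemma 2.** *If $W$ is $i$-winning, a run that plays a pair in $W$ and then follows $\pi_W$ is accepted almost surely.*

*Proof.* After a pair in $W$, the next state is almost surely not dead, so it has an action in $W$. Thus the run stays in $W\subseteq U_i$ and visits no further dead state.

On sequences of $n$ pairs in $W$, the law of any policy is at most $|A|^n$ times the law of $\pi_W$. Therefore $\mathrm{Never}(G_i(W))\subseteq\mathrm{Dead}_i(W)$. By Lemma 1, the run plays $G_i(W)$ infinitely often. ∎

Samples can show that a leak is small, but not that it is zero. Our first parameter is a margin condition in the sense of Mammen and Tsybakov (1999).

**Definition 2.** Let $p\in(0,1]$ and $\xi\ge0$. A state $x$ is *ambiguous* for $(i,W)$ if some pair $(x,a)$ in $W$ has $0<\ell_{i,W}(x,a)<p$. The MDP has *$\xi$-margin $p$* if, for all $i$, all $W\subseteq U_i$, all policies and all $t\ge1$, the state $x_t$ is ambiguous with probability at most $\xi$.

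A finite MDP has 0-margin $p_{\min}$, its smallest positive transition probability. Its margin can be much larger, since only the total probability of the dead states matters.

**Definition 3.** A policy has *settled* at time $t$ if there is a subspace $W$ such that, conditionally on $z_0,\dots,z_t$, almost surely $W_\infty=W$ and $z_u$ is in $W$ for all $u\ge t$. Let $\sigma\ge1$ be the first such positive time. The *$\gamma$-recurrence time* of the policy is the least $T$ such that, with probability at least $1-\gamma$, the segment $z_\sigma,\dots,z_{T-1}$ can be cut into two consecutive parts whose features each span $W_\infty$.

In a finite MDP, a positional policy has settled once it enters a bottom strongly connected component. Covering that component twice in succession is enough, but far fewer steps may suffice. The next lemma shows that recurrence times are finite for the policies of interest in any state space.

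**Lemma 3.** *(a) Every stationary policy has finite $\gamma$-recurrence time for every $\gamma>0$.*

*(b) If the MDP has a positive 0-margin, then for every $\varepsilon>0$ some ε-optimal policy has finite $\gamma$-recurrence time for every $\gamma>0$.*

*Proof.* (a) We show that, from any start, the policy almost surely settles. Every later tail then spans $W_\infty$, so two spanning parts are completed in finite time.

Let $\mathrm{Sp}(z)$ be the least subspace that almost surely contains all features of the run started at $z$. It is the range of $\sum_t2^{-t}\,\mathbb E_z[\phi(z_t)\phi(z_t)^\top]$. Almost surely $\mathrm{Sp}(z_{t+1})\subseteq\mathrm{Sp}(z_t)$, so the dimension converges.

Let $G^j=\{z:\dim\mathrm{Sp}(z)<j\}$. A run with limiting dimension $j$ never plays $G^j$. By Lemma 1 it enters $\mathrm{Never}(G^j)$, and almost surely it stays there. So at some time $t\ge1$ we have $x_t\in\mathrm{Never}(G^j)$ and $\dim\mathrm{Sp}(z_t)=j$. Condition on such a history and put $W=\mathrm{Sp}(z_t)$. Almost surely $\mathrm{Sp}(z_u)=W$ for all $u\ge t$.

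Suppose that $t\le u\le v$ and that $z_u,\dots,z_v$ span a proper subspace $W'$ of $W$. Condition on the history up to $v$, and apply Lemma 1 to the set $G$ of pairs not in $W'$. Entering $\mathrm{Never}(G)$ would produce a pair with $\mathrm{Sp}(z)\subseteq W'$. Hence some later pair is not in $W'$. As this holds for all $u$ and $v$, every tail from $t$ on spans $W$. The policy has settled at $t$.

(b) For each $i$, put $W^0=U_i$ and
$$W^{j+1}=\{v\in W^j:\langle v,\mu(\mathrm{Dead}_i(W^j))\rangle=0\}.$$
This sequence stabilizes at an $i$-winning subspace $W_i^*$. We claim that, under any policy, almost every run accepted through $i$ is eventually in $W^j$.

This is clear for $j=0$. Suppose it holds for $j$. By Definition 1, almost every such run visits $\mathrm{Dead}_i(W^j)$ only finitely often. The conditional Borel–Cantelli lemma gives $\sum_t\ell_{i,W^j}(z_t)<\infty$ on these runs. Eventually each term is either zero or at least $p$. So the terms are eventually zero, and the run is eventually in $W^{j+1}$.

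An $\varepsilon/2$-optimal policy therefore plays a pair in some $W_i^*$ with probability at least $V^*-\varepsilon/2$. For some $n$, it does so within $n$ steps with probability at least $V^*-\varepsilon$. Follow it until this happens, and then switch to $\pi_{W_i^*}$. If it has not happened after $n$ steps, switch to any stationary policy. The result is ε-optimal by Lemma 2, and its recurrence times are finite by the proof of (a). ∎

### 3.1 The Span-PAC Algorithm

The algorithm first explores until it can predict the effect of almost every pair met in $T$ steps. For each $i$, it then shrinks $U_i$ until the subspace is spanned by sampled pairs from which an accepting visit is very likely. Finally it plans a route to the resulting subspaces.

A *probe* is a procedure that runs one episode of at most $T$ steps and returns either nothing or one observed transition $(z,x')$.

**Lemma 4.** *Let $\alpha,\eta,\delta\in(0,1)$. There is a procedure $\mathrm{Cover}(\alpha,\eta)$ that takes $\mathrm{poly}(D,T,1/\alpha,1/\eta,\log(1/\delta))$ steps. It returns a set $K$ of pairs and at most $\bar J=O(\frac D\alpha\log\frac{2D}{\alpha\eta})$ probes. With probability at least $1-\delta$, the following hold.*

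1. *Under every policy, $z_0,\dots,z_{T-1}$ all belong to $K$ with probability at least $1-\alpha$.*
2. *For every set $B$ of states and every $z\in K$, we have $P(B\mid z)\le\sqrt{\nu(B)}+\eta$, where $\nu(B)=\sum_j\Pr(\text{probe } j \text{ returns } x'\in B)$.*
3. *Given $\delta'>0$ and a function $f$ from states to $[0,1]$, a further $\mathrm{poly}(D,\bar J,1/\eta,\log(1/\delta'))$ probe calls yield an estimate of $Pf$. With probability at least $1-\delta'$, its error is at most $\eta$ on all of $K$.*

*Proof.* Put $\lambda=\eta^2/(9D)$ and $\Lambda=\lambda I$. In iteration $j$, let
$$K=\{z:\phi(z)^\top\Lambda^{-1}\phi(z)\le1\}.$$
Consider the MDP in which pairs outside $K$ earn reward 1 and lead to a sink, and all other rewards are zero. It is linear of dimension $D+2$: give the pairs outside $K$ the feature $e_{D+1}$, and the sink the feature $e_{D+2}$. We can simulate this MDP. By Fact 1 we find a policy that maximizes, up to $\alpha/4$, the probability of playing a pair outside $K$ within $T$ steps.

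Probe $j$ runs this policy and returns the first such pair together with its successor. When it returns nothing, we take its feature vector to be zero. Let $\Gamma_j$ be the second moment matrix of that vector.

Call the probe $n$ times. If it returns a transition in less than an $\alpha/2$ fraction of the calls, discard it and stop. Otherwise add the empirical second moment matrix $\hat\Gamma_j$ to $\Lambda$ and continue.

Each addition has $\operatorname{tr}(\Lambda^{-1}\hat\Gamma_j)\ge\alpha/2$, so it multiplies $\det\Lambda$ by at least $1+\alpha/2$. After $J$ additions,
$$(1+\alpha/2)^J\le(1+J/\lambda)^D,$$
which gives $J\le\bar J$. By Hoeffding's inequality, a polynomial $n$ ensures that all empirical fractions are accurate to $\alpha/4$ and that $\|\hat\Gamma_j-\Gamma_j\|\le\lambda/\bar J$ for all $j$. We allow these events and the calls to Fact 1 a total failure probability of $\delta$.

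At termination, the last policy leaves $K$ with probability at most $3\alpha/4$. It is $\alpha/4$-optimal, which proves part 1.

Let $\Gamma=\sum_j\Gamma_j$, summed over the retained probes, so that $\|\Lambda-\Gamma\|\le2\lambda$. For $\theta=\mu(B)$ we have $\theta^\top\Gamma\theta\le\nu(B)$, because $P(B\mid z)^2\le P(B\mid z)$. For $z\in K$, the Cauchy–Schwarz inequality gives
$$P(B\mid z)^2\le\theta^\top\Lambda\theta\le\nu(B)+2\lambda D .$$
This proves part 2.

For part 3, let $\theta=\int f\,d\mu$. The sum over the probes of $\mathbb E[\phi(z)f(x')]$ equals $\Gamma\theta$. Sample averages give a vector $\hat b$ with $\|\hat b-\Gamma\theta\|\le\lambda$, with probability at least $1-\delta'$. Put $\hat\theta=\Lambda^{-1}\hat b$. Then $\|\Lambda(\hat\theta-\theta)\|\le3\lambda\sqrt D$. For $z\in K$,
$$|\langle\phi(z),\hat\theta-\theta\rangle|\le\lambda^{-1/2}\,\|\Lambda(\hat\theta-\theta)\|\le3\sqrt{\lambda D}=\eta .\qquad∎$$

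Part 3 lets us plan. Fix $K$ and sets $Y,G$ of pairs. Let $R_h(x)$ be the largest probability of playing a pair of $G$ within $h$ steps from $x$, with all earlier pairs in $Y\cap K$. Then $R_0=0$ and
$$R_{h+1}(x)=\max_a\begin{cases}1&(x,a)\in G,\\ PR_h(x,a)&(x,a)\in (Y\cap K)\setminus G,\\ 0&\text{otherwise.}\end{cases}$$
The procedure $\mathrm{Plan}(Y,G)$ runs this recursion to obtain functions $\hat R_h$. It replaces each application of $P$ by a fresh estimate, clipped to $[0,1]$. It returns an estimate $\hat\rho$ of $P\hat R_T$, and the $T$-step policy that plays the maximizing actions.

**Lemma 5.** *Suppose all $T+1$ estimates have error at most $\eta$ on $K$. Then $|\hat\rho-PR_T|\le(T+1)\eta$ on $K$. The returned policy plays $G$ with probability at least $R_T(x_0)-2T\eta$.*

*Proof.* Let $g_h$ be the probability that the policy plays $G$ when $h$ steps remain. Averaging and maximizing do not increase uniform errors, and each level of the recursion adds an error of at most $\eta$. By induction, $|\hat R_h-R_h|\le h\eta$ and $g_h\ge\hat R_h-h\eta$. Both claims follow. ∎

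When $Y$ is the set of pairs in $W$ and $G=G_i(W)$, we write $\rho_{i,W}=PR_T$. This function can only increase when $W$ grows. Since $R_T$ vanishes on dead states,
$$\ell_{i,W}\le1-\rho_{i,W}.\tag{1}$$

A *sweep* calls each probe of a cover once. We set
$$\beta=\frac{\varepsilon}{3kD},\qquad m=\Big\lceil\frac{9T^2}{\beta^2}\ln\frac{3kD(D+1)}{\delta}\Big\rceil,\qquad\eta=\frac{\min\{p/4,\ \varepsilon/6\}}{T+1}.$$

> **Algorithm 1: Span-PAC**
>
> **Input:** $T$, $p$, and $\varepsilon,\delta\in(0,1)$. **Output:** a policy $\hat\pi$.
>
> 1. Compute the *coarse cover* $\mathrm{Cover}(\beta/3,\ \beta/(3T))$.
> 2. Compute the *fine cover* $\mathrm{Cover}(\varepsilon p/12,\ \eta)$, with set $K$. All calls to Plan use this cover.
> 3. For each $i\le k$, set $W_i\leftarrow U_i$. Repeat the following round until it leaves $W_i$ unchanged.
>    - Put $W=W_i$, and obtain $\hat\rho$ from $\mathrm{Plan}(\text{pairs in }W,\ G_i(W))$.
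>    - Make $Dm$ new sweeps of the coarse cover. The *candidates* are the pairs $(x',a)$ with $x'$ a returned successor and $a\in A$.
>    - *Keep* each candidate $z$ that belongs to $K$, is in $W$, and has $\hat\rho(z)\ge1-p/2$.
>    - Set $W_i$ to the span of the features of the kept candidates.
> 4. Obtain a policy from $\mathrm{Plan}(\text{all pairs},\ \text{pairs in some }W_i)$.
> 5. Return the policy $\hat\pi$ that follows it until a pair in some $W_i$ is played, and follows $\pi_{W_i}$ from then on. If this has not happened after $T$ steps, $\hat\pi$ acts arbitrarily.

For each $i$, every round but the last lowers the dimension. There are thus at most $k(D+1)$ rounds. We allow each cover a failure probability of $\delta/6$. We divide a further $\delta/3$ among the estimates in Plan, of which there are at most $(k(D+1)+1)(T+1)$. An execution is *accurate* if none of these failures occurs.

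Let $\bar J_0$ be the bound on the number of coarse probes. The sweeps take at most
$$N=k(D+1)\cdot Dm\cdot\bar J_0T=\tilde O(k^4D^6T^3/\varepsilon^3)$$
steps, where $\tilde O$ hides logarithms in $k,D,T,1/\varepsilon,1/\delta$. We use two covers so that $N$ does not depend on $p$.

We first show that the returned subspaces can be trusted.

**Lemma 6.** *Suppose the MDP has $\xi$-margin $p$. The probability that the execution is accurate and some final $W_i$ is not $i$-winning is at most $N\xi$.*

*Proof.* In each round, $W$ is fixed before the sweeps are made. By Definition 2 and a union bound, with probability at least $1-N\xi$ no sweep visits, after its initial state, a state that is ambiguous for the current $(i,W)$. Assume this, and assume that the execution is accurate.

By Lemma 5, a kept candidate has $\rho_{i,W}(z)\ge1-3p/4$. By (1) its leak is less than $p$. Its state is not ambiguous, so its leak is zero. In the last round the kept candidates span $W$. The leak is linear in the features, so it vanishes on every pair in $W$. ∎

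It remains to show that pruning does not remove too much. The next lemma associates with any policy a subspace whose good pairs are sampled in every direction.

**Lemma 7.** *Suppose both covers succeed, and let $\nu_0$ be the measure $\nu$ of the coarse cover. Let $\pi$ have $\gamma$-recurrence time at most $T$. There are subspaces $C_i\subseteq U_i$, depending only on the MDP, $\pi$ and $K$, with the following properties.*

1. *With probability at least $V(\pi)-4\gamma/p-2\varepsilon/3$, the policy $\pi$ plays a pair in some $C_i$ within $T$ steps, with all earlier pairs in $K$.*
2. *Call a pair $z$ $i$-good if it belongs to $K$, is in $C_i$, and has $\rho_{i,C_i}(z)\ge1-p/4$. For every proper subspace $C'\subsetneq C_i$, the set $B$ of states that have an $i$-good pair not in $C'$ satisfies $\nu_0(B)\ge\beta^2/(9T^2)$.*

*Proof.* All probabilities refer to $\pi$. Let $\mathcal E$ be the event that the cut in Definition 3 exists and $z_0,\dots,z_{T-1}\in K$. Then $\Pr(\mathcal E^c)\le\gamma+\varepsilon p/12$. Put
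$$M_t=\Pr(\mathcal E^c\mid z_0,\dots,z_t),\qquad\mathcal E^*=\{M_t\le p/4\text{ for all }t<T\}.$$
Doob's maximal inequality gives
$$\Pr(\mathcal E^*)\ge1-4\gamma/p-\varepsilon/3.\tag{2}$$
Up to null sets, $\mathcal E$ is determined by $z_0,\dots,z_{T-1}$, so $\mathcal E^*\subseteq\mathcal E$. Let $\mathcal A_i$ be the event that $\mathcal E^*$ holds and the run is accepted through $i$.

Let $\tau$ be the first time at which $z_\sigma,\dots,z_\tau$ span $W_\infty$. We claim that, almost surely on $\mathcal A_i$,
$$\rho_{i,W_\infty}(z_t)\ge1-p/4\qquad\text{for }\sigma\le t\le\tau.\tag{3}$$
Condition on the history up to such a time $t$. It determines $W_\infty$, and hence acceptance through $i$. It also determines that $\sigma\le t\le\tau$. The continuation stays in $W_\infty$ almost surely. On $\mathcal E$, the pairs $z_{\tau+1},\dots,z_{T-1}$ span $W_\infty$ again, so one of them belongs to $G_i(W_\infty)$, and all pairs before it belong to $K$. The continuation of $\pi$ thus shows that $\rho_{i,W_\infty}(z_t)\ge1-M_t$. This proves (3).

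To define $C_i$, start with $C=U_i$. Replace $C$ by a proper subspace $C'$ for as long as there is one with
$$\Pr(\mathcal A_i,\ W_\infty\subseteq C,\ W_\infty\not\subseteq C')\le\beta.\tag{4}$$
There are at most $D$ replacements. Let $C_i$ be the final subspace. Then $\Pr(\mathcal A_i,\ W_\infty\not\subseteq C_i)\le D\beta$.

On $\mathcal A_i\cap\{W_\infty\subseteq C_i\}$, the pair $z_\sigma$ is in $C_i$, we have $\sigma<T$, and all earlier pairs belong to $K$. Part 1 follows from (2) and $kD\beta=\varepsilon/3$.

For part 2, fix $C'\subsetneq C_i$. The event in (4), with $C=C_i$, has probability greater than $\beta$. On this event, some $z_t$ with $\sigma\le t\le\tau$ is not in $C'$. That pair is $i$-good, by (3) and the monotonicity of $\rho$. Hence $\pi$ visits $B$ at some time $1\le t<T$ with probability greater than $\beta$. Parts 1 and 2 of Lemma 4, for the coarse cover, now give
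$$\beta<\frac\beta3+T\Big(\sqrt{\nu_0(B)}+\frac{\beta}{3T}\Big).$$
Rearranging proves part 2. ∎

**Theorem 1 (Correctness).** *Suppose the MDP has $\xi$-margin $p$, and let $\pi$ be any policy with $\gamma$-recurrence time at most $T$. With probability at least $1-\delta-N\xi$, Span-PAC returns a policy with*
$$V(\hat\pi)\ge V(\pi)-\varepsilon-4\gamma/p .$$

*Proof.* Fix successful covers, and take the subspaces $C_i$ of Lemma 7. They are fixed before any sweep is made.

Divide the sweeps of a round for index $i$ into $D$ groups of $m$. Suppose that the $i$-good candidates from the earlier groups span a proper subspace $C'$ of $C_i$. The next group misses the set $B$ of Lemma 7 with probability at most
$$e^{-m\nu_0(B)}\le\frac{\delta}{3kD(D+1)}.$$
Otherwise it enlarges the span. So, except with probability $\delta/3$, in every round the $i$-good candidates span $C_i$.

With probability at least $1-\delta-N\xi$, this event holds, the execution is accurate, and every final $W_i$ is $i$-winning (Lemma 6). Assume all three.

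We show that $C_i\subseteq W_i$ throughout. This is true initially. If $C_i\subseteq W$ at the start of a round, then every $i$-good candidate satisfies
$$\hat\rho(z)\ge\rho_{i,W}(z)-p/4\ge\rho_{i,C_i}(z)-p/4\ge1-p/2 .$$
All these candidates are kept, so the new subspace also contains $C_i$.

By part 1 of Lemma 7, the planning problem in line 4 has $R_T(x_0)\ge V(\pi)-4\gamma/p-2\varepsilon/3$. By Lemma 5, the planned policy loses at most a further $2T\eta\le\varepsilon/3$. Once it plays a pair in some $W_i$, the run is accepted almost surely by Lemma 2. ∎

**Theorem 2 (Sample Complexity).** *Span-PAC takes*
$$\mathrm{poly}\big(d,\ |Q|,\ k,\ T,\ 1/p,\ 1/\varepsilon,\ \log(1/\delta)\big)$$
*steps in the MDP. Its running time is polynomial in these quantities and $|A|$. The returned policy is described by $O(TD+kD^2)$ numbers.*

*Proof.* The algorithm computes two covers, makes at most $(k(D+1)+1)(T+1)$ estimates, and spends at most $N$ steps on sweeps. All accuracy parameters are inverse polynomials in the listed quantities, so Lemma 4 bounds the number of steps.

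The computation consists of calls to LSVI-UCB, sample averages, maximization over actions, and linear algebra in dimension $D$. The policy is given by $T$ weight vectors, the matrix $\Lambda$ of the fine cover, and bases of $W_1,\dots,W_k$. ∎

Two choices of parameters give PAC statements in the usual form.

**Corollary 1.** *(a) Suppose the MDP has 0-margin $p$. Let $T$ bound the $(\varepsilon p/4)$-recurrence time of some ε-optimal policy; such a $T$ exists. Then Span-PAC returns a $3\varepsilon$-optimal policy with probability at least $1-\delta$.*

*(b) Suppose the MDP has $\xi$-margin $(\xi/\kappa)^c$ for all $\xi\in(0,1)$, where $\kappa\ge1$ and $c\ge1$ is a constant. Suppose $\pi$ has $\gamma$-recurrence time at most $T_0\ln(2/\gamma)$ for all $\gamma\in(0,1)$. Then $\mathrm{poly}(d,|Q|,k,T_0,\kappa,1/\varepsilon,1/\delta)$ steps suffice for $V(\hat\pi)\ge V(\pi)-2\varepsilon$ with probability at least $1-2\delta$.*

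*Proof.* Part (a) follows from Lemma 3 and Theorem 1. For (b), take $\xi=\delta/N$, $p=(\xi/\kappa)^c$ and $\gamma=\varepsilon p/4$. Since $N$ does not depend on $p$, we have $\ln(2/\gamma)=O(\log(2\kappa kDT/(\varepsilon\delta)))$. So some $T=O(T_0\log(2\kappa kDT_0/(\varepsilon\delta)))$ satisfies $T\ge T_0\ln(2/\gamma)$. Apply Theorems 1 and 2. ∎

## 4 Examples

**Continuous safety example.** In Example 1, use the two-state automaton that records whether a crash has occurred, so that $U_1\cong\mathbb R^3$. For $W=U_1$, the only positive leak at a state $(u,v,w,b)$ is $w$. For the plane of safe features, all leaks in $W$ are zero. For any other $W$, almost no state has an action in $W$. The $\xi$-margin is therefore $\xi$. Under the safe policy, $z_1,z_2$ and $z_3,z_4$ each span the safe plane almost surely, so its recurrence time is 5. Corollary 1(b) applies, with $V(\pi)=V^*=1$.

**Soft aggregation example.** Let the features lie in the probability simplex, and let each coordinate of $\mu_0$ be a probability measure. Divide the states into finitely many types, where a type fixes the label and the support of each $\phi_0(s,a)$. Assume the following under each coordinate of $\mu_0$.

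- Each type has probability zero or at least $b$.
- Given the type, each $\phi_0(s,a)$ has a density on its face of the simplex. A vertex carries its point mass.
- Given the type, each nonzero feature coordinate is below $y$ with probability at most $\kappa y$, for all $y>0$.

Then, for every automaton, the MDP has $\xi$-margin $b\xi/(\kappa d|A|)$.

To see this, note that a subspace either contains a face or meets it in a null set. So, outside a null set, whether $((s,q),a)$ is in $W$ depends only on $q$, $a$ and the type of $s$. By induction on the number of steps, whether $G_i(W)$ can be reached within $W$ depends only on $q$ and the type. Hence each coordinate of $\mu(\mathrm{Dead}_i(W))$ is zero or at least $b$. A leak in $(0,p)$ thus requires a nonzero feature coordinate below $p/b$. A union bound over coordinates and actions gives the claim.

**Hard examples.** Three small families show that each hypothesis is needed. The first is essentially the example of Alur et al. (2022) and Yang, Littman, and Carbin (2022).

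**Theorem 3.** *For every $n\ge2$ and each case below, there are two linear MDPs of constant dimension with $V^*=1$. Any learner that returns a policy of value greater than $1/2$ with probability at least $3/4$ in both needs at least $n/4$ steps.*

1. *The 0-margin is $1/n$, and an optimal policy has 0-recurrence time 3.*
2. *The 0-margin is 1, and an optimal policy has $\gamma$-recurrence time $O(n\log(2/\gamma))$.*
3. *The 0-margin is 1, and an optimal policy has 0-recurrence time 3. However, the learner and its policy know only that the feature map is one of two given maps.*

*Proof.* In case 1, the objective is never to crash. There is one safe state with two actions. One action always stays there, and the other crashes with probability $1/n$. The two MDPs differ in which action is which.

In case 2, the objective is to reach an absorbing goal. The first action chooses one of two rooms irrevocably. One room leads to the goal with probability $1/n$ per step, and the other never does. The two MDPs differ in which room is which. If a pair of the good room is in $W$, then that room is dead exactly when the goal is. All other transitions are deterministic, so every reachable pair in $W$ has leak 0 or 1. Cases 1 and 2 use one-hot features.

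In case 3, the objective is never to crash. There are a common initial state, a rare state and a crash state. Feature $e_1$ leads to the rare state with probability $1/n$, and to the common state otherwise. Feature $e_2$ leads to the crash state. Both actions have feature $e_1$ at the common state and $e_2$ at the crash state. At the rare state, one action has $e_1$ and the other has $e_2$, and the two feature maps differ in which is which. Whenever $e_1$ is in $W$, its leak is 0. The leak of $e_2$ is always 1.

In each case, the two values of any policy sum to at most 1:

- In case 1, at least one action is played infinitely often, and it is fatal in one of the MDPs.
- In case 2, the first action is wrong in one of the MDPs.
- In case 3, the first action at the rare state is wrong in one of the MDPs.

Now run the learner in the system where the transition of probability $1/n$ never occurs. The probabilities that its output has value above $1/2$ in the first and in the second MDP sum to at most 1. Over $t$ steps, each MDP can be coupled to agree with this system except with probability $t/n$. Hence $3/2\le1+2t/n$. ∎

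Case 3 separates ω-regular objectives from rewards. For finite-horizon rewards, low-rank MDPs with unknown features can be learned at a cost logarithmic in the number of candidate models (Agarwal, Kakade, et al. 2020). Here two candidates rule out any bound in the dimension, margin and recurrence time. Given the correct features, Span-PAC solves the same instances in a number of steps independent of $n$.

## 5 Conclusion

We showed that ω-regular objectives are PAC-learnable in polynomial time in linear MDPs, with no dependence on the number of states. The span of a run's features determines acceptance, and a subspace spanned by pairs of zero leak is winning even at states that were never sampled. The margin and the recurrence time bound the cost of finding such subspaces.

We did not optimize the degree of the polynomial, and the optimal rates remain open. The argument also relies on exact features and finitely many actions. It would be useful to know which forms of misspecification these objectives can tolerate.
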